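# A One-Identity Proof of the Characteristic Construction of Control Lyapunov–Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the theorem of Wang and Krstić that builds a control Lyapunov–barrier function (CLBF) $W=F(V,h)$ from a scalar weight $\kappa(v,s)$. As in their theorem, the characteristics of $\kappa$ must reach a reference line, and the CLBF conclusion requires an admissible weight and a proper, positive definite $W$. One exact formula for the gap between two characteristics yields the regularity of $F$, its partial differential equation (PDE), and its monotonicity together. The only theorem on differential equations that we invoke is local existence and uniqueness. The proof needs only $\kappa$ and $\kappa_v$ to be continuous. We also observe that, under the other hypotheses, positive definiteness reduces to $W(0)=0$.

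## I. Introduction

A safely stabilizing controller must bring the state to an equilibrium without letting it leave a given set. A control Lyapunov function (CLF) $V$ certifies the first task and a control barrier function (CBF) $h$ certifies the second. The two certificates can be imposed as separate constraints in a quadratic program [2], or merged into one CLBF. A merging procedure was proposed in [3], its hypotheses were reexamined in [4], and a characterization by a Zubov equation appears in [5].

Wang and Krstić [1] study mergers of the form $W=F(V,h)$. Their main theorem [1, Theorem 1] recovers $F$ from the weight $\kappa=-F_s/F_v$ by following characteristics to a reference line. Its proof uses a different tool for each conclusion. Regularity comes from the theorem on differentiable dependence on initial data, the PDE from the flow property, monotonicity from the variational equation, and the decrease condition from a preceding lemma.

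Most of the analytic work lies in the differentiable-dependence theorem, which is classical [6]–[8]. Its standard proof [9, Ch. V] starts with a continuous-dependence theorem. It then uses Hadamard's lemma to write a linear equation for the difference of two solutions, applies continuous dependence again to that equation, and treats the initial value and the initial time in turn.

In this paper, we replace this chain of results by one computation. We compare two characteristics whose initial values and initial times both differ, and write their gap as an exponential. The formula first shows that the curves stay close. Evaluated on the reference line, it then gives the whole gradient, from which every assertion of the theorem can be read. No dependence theorem, Grönwall inequality, flow property, or variational equation is needed.

The linear equation for the gap is Hadamard's device, and its exponential solution in the scalar case is standard. The resulting gradient formula is also classical, under the regularity assumed here; see [6] and [9, Ch. V, Theorem 3.1]. We claim no new fact about differential equations. The contribution is a shorter complete route to [1, Theorem 1], together with a weakening of two of its hypotheses and a shorter proof of the properness obstruction in [1].

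## II. Preliminaries and Problem Formulation

*Notation:* Subscripts $v$ and $s$ denote partial derivatives, and $|I|$ is the length of an interval $I$. Gradients are row vectors, so that $L_fW=\nabla W f$ and $L_gW=\nabla W g$.

We work in the setting of [1]. The system is
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,$$
with $f,g$ locally Lipschitz and $f(0)=0$. The safe set is $\mathcal C=\{h\ge0\}$, and the open set $\operatorname{Int}(\mathcal C):=\{h>0\}$ contains the origin. About the CLF $V$ and the CBF $h$, the proofs use only that they are continuously differentiable. Put
$$\mathcal R_{V,h}:=\{(V(x),h(x)):x\in\operatorname{Int}(\mathcal C)\}.$$

**Definition 1 (CLBF [1]).** A $C^1$ function $W$ on $\operatorname{Int}(\mathcal C)$ is a *CLBF* if it has three properties:

1. *Positive definiteness:* $W(0)=0$, and $W>0$ elsewhere.
2. *Properness:* the set $\{x\in\operatorname{Int}(\mathcal C):W(x)\le c\}$ is compact for each $c\ge0$.
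3. *Decrease:* at each nonzero $x\in\operatorname{Int}(\mathcal C)$,
$$L_gW(x)=0\implies L_fW(x)<0.\tag{1}$$

**Definition 2 (Admissible Weight [1]).** A function $\kappa$ that is nonnegative on $\mathcal R_{V,h}$ is *admissible* if, at each nonzero $x\in\operatorname{Int}(\mathcal C)$, the number $k=\kappa(V(x),h(x))$ satisfies
$$L_gV(x)-kL_gh(x)=0\implies L_fV(x)-kL_fh(x)<0.\tag{2}$$

This is the condition "$\kappa(v,s)\in\mathcal A(v,s)$ on $\mathcal R_{V,h}$" of [1], with the definition of $\mathcal A$ written out.

Let $\mathcal O\subset\mathbb R\times(0,\infty)$ be open, and let $\kappa$ and $\kappa_v$ be continuous on $\mathcal O$. By the Picard–Lindelöf theorem [9, Ch. II], for each $p=(v,s)\in\mathcal O$ the problem
$$\xi'(\tau)=\kappa(\xi(\tau),\tau),\qquad \xi(s)=v$$
has a unique maximal solution $\xi_p$ with graph in $\mathcal O$, defined on an open interval. We call $\xi_p$ the *characteristic* through $p$; it is written $\xi(\cdot\,;s,v)$ in [1]. Fix $s_b>0$. As in [1], we assume:

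**(H)** For every $p\in\mathcal O$, the domain of $\xi_p$ contains $s_b$.

The *endpoint map* $\Phi(p):=\xi_p(s_b)$ is then defined on all of $\mathcal O$.

*Problem Statement:* Determine the gradient of $\Phi$ without assuming any regularity of $\xi_p$ in $p$, and deduce when $\psi(\Phi(V,h))$ is a CLBF.

## III. The Gap Between Two Characteristics

The following lemma contains all the analysis needed for the construction.

**Lemma 1 (Gradient of the Endpoint Map).** *Let $\kappa$ and $\kappa_v$ be continuous on $\mathcal O$, and assume (H). Then $\Phi\in C^1(\mathcal O)$ and*
$$\nabla\Phi=E\,(1,-\kappa),\qquad E(p):=\exp\int_s^{s_b}\kappa_v(\xi_p(\tau),\tau)\,\mathrm d\tau>0.\tag{3}$$

*Proof.* Fix $p_0=(v_0,s_0)\in\mathcal O$ and write $y=\xi_{p_0}$. In the domain of $y$, take a compact interval $I$ whose interior contains $s_0$ and $s_b$. For small $r>0$, the compact tube
$$T:=\{(w,\tau):\tau\in I,\ |w-y(\tau)|\le r\}$$
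lies in $\mathcal O$. Set $M:=\max_T|\kappa_v|$. Let $p=(v,s)$ be so near $p_0$ that $s\in I$ and $\varepsilon:=|v-y(s)|\,e^{M|I|}<r$.

Follow $\xi_p$ from $s$ toward $s_b$. While its graph stays in $T$, the gap $d:=\xi_p-y$ satisfies $d'=ad$, where
$$a(\tau):=\int_0^1\kappa_v\big(y(\tau)+\theta d(\tau),\tau\big)\,\mathrm d\theta,\qquad |a|\le M.$$
Hence
$$\boxed{\,d(\tau)=\big(v-y(s)\big)\exp\int_s^\tau a(t)\,\mathrm dt.\,}\tag{4}$$
This gives $|d|\le\varepsilon<r$, so there can be no first $\tau$ at which $|d|=r$. Thus (4) and $|d|\le\varepsilon$ hold all the way to $s_b$.

Now let $p\to p_0$, so that $\varepsilon\to0$ and $s\to s_0$. Since $\kappa_v$ is uniformly continuous on $T$, both $a(\tau)$ and $\kappa_v(\xi_p(\tau),\tau)$ equal $\kappa_v(y(\tau),\tau)+o(1)$, uniformly for $\tau$ between $s$ and $s_b$. Therefore $\exp\int_s^{s_b}a$ and $E(p)$ both tend to $E(p_0)$. In particular, $E$ is continuous. Taking $\tau=s_b$ in (4) and using $y(s_0)=v_0$ and $y'(s_0)=\kappa(p_0)$, we obtain
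$$\begin{aligned}
\Phi(p)-\Phi(p_0)&=\big(E(p_0)+o(1)\big)\big(v-y(s)\big)\\
&=E(p_0)\big[(v-v_0)-\kappa(p_0)(s-s_0)\big]+o(|p-p_0|).
\end{aligned}$$
So $\Phi$ is differentiable, with the continuous gradient (3). ∎

**Remark 1.** The argument of [1] can also be shortened if one grants, as [1] does, that solutions are $C^1$ in the time and the initial data. Let $G(z,s):=\xi_{(z,s_b)}(s)$. Uniqueness gives $G(\Phi(v,s),s)=v$, and one differentiation gives
$$G_z\,\nabla\Phi=(1,-\kappa).$$
Thus $\Phi_v\ne0$ and $\Phi_s=-\kappa\Phi_v$. Characteristics do not cross, so $\Phi_v>0$. This is all that the next section uses, and it again avoids the variational equation. Lemma 1 does not depend on this remark.

## IV. Construction of CLBFs

### A. Construction via the Endpoint Map

The next statement is [1, Theorem 1], except that the hypothesis $\kappa\in C^1(\mathcal O)$ is weakened.

**Theorem 1 (Characteristic Construction).** *Let $\mathcal O\subset\mathbb R\times(0,\infty)$ be open, with $\mathcal R_{V,h}\subset\mathcal O$. Assume that $\kappa$ and $\kappa_v$ are continuous on $\mathcal O$, that $\kappa\ge0$ on $\mathcal R_{V,h}$, and that (H) holds. Take $\psi\in C^1(\mathbb R)$ with $\psi'\circ\Phi>0$ on $\mathcal R_{V,h}$, and set $F:=\psi\circ\Phi$. Then $F\in C^1(\mathcal O)$ and*
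$$F_s+\kappa F_v=0\quad\text{on }\mathcal O,\tag{5}$$
$$F_v>0,\quad F_s\le0\quad\text{on }\mathcal R_{V,h}.\tag{6}$$
*If moreover $\kappa$ is admissible and $W:=F(V,h)$ is positive definite and proper on $\operatorname{Int}(\mathcal C)$, then $W$ is a CLBF.*

*Proof.* By Lemma 1, $F$ is $C^1$ and
$$(F_v,F_s)=\psi'(\Phi)\,E\,(1,-\kappa),$$
which gives (5) and (6). Consequently,
$$\nabla W=F_v(V,h)\,\big[\nabla V-\kappa(V,h)\nabla h\big].\tag{7}$$
Since $F_v(V,h)>0$, multiplying (7) by $g$ and by $f$ shows that (1) and (2) are equivalent. Admissibility is therefore the decrease property, and the other two properties of a CLBF are assumed. ∎

### B. Positive Definiteness and Properness

The proof of the main theorem is now complete. We add two observations about its remaining hypotheses. First, a standard minimum argument reduces positive definiteness to a normalization.

**Corollary 1 (Exact CLBF Criterion).** *Let $\mathcal O$, $\kappa$, and $\psi$ be as in the first part of Theorem 1. Then $W$ is a CLBF if and only if $\kappa$ is admissible, $W$ is proper, and $W(0)=0$.*

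*Proof.* Necessity follows from Definition 1 and the equivalence of (1) and (2). Conversely, $\{W\le0\}$ is compact and nonempty, so $W$ attains its global minimum on the open set $\operatorname{Int}(\mathcal C)$. At any minimizer $\nabla W=0$, and hence $L_gW=L_fW=0$. By (1), the only minimizer is the origin. Thus $W$ is positive definite, and Theorem 1 applies. ∎

Properness, in contrast, can fail for admissible weights, as [1, Proposition 1] shows. The proof there constructs a family of characteristics and confines them to a strip. One explicit curve is enough.

**Proposition 1 (Integrability Obstruction [1]).** *Let $0<v_0<v_1$ and $s_0>0$, and assume that $S:=[v_0,v_1]\times(0,s_0]\subset\mathcal R_{V,h}$. Let $F$ be $C^1$, with $F_v>0$ and $\kappa:=-F_s/F_v\ge0$ on $S$. If*
$$\kappa_{\max}(s):=\max_{v_0\le v\le v_1}\kappa(v,s)$$
*is integrable on $(0,s_0]$, then $W=F(V,h)$ is not proper.*

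*Proof.* The function $\kappa_{\max}$ is continuous on $(0,s_0]$. Put $w(s):=v_0+\int_0^s\kappa_{\max}$, and choose $\bar s\in(0,s_0]$ with $w(\bar s)\le v_1$. For $0<s\le\bar s$, the point $(w(s),s)$ lies in $S$, and
$$\frac{\mathrm d}{\mathrm ds}F(w(s),s)=F_v\,(\kappa_{\max}-\kappa)\ge0.$$
Each such point is a value of $(V,h)$. Hence the set $\{W\le|F(w(\bar s),\bar s)|\}$ contains states with $h$ arbitrarily close to zero. It cannot be compact, because $h$ has a positive minimum on every nonempty compact subset of $\operatorname{Int}(\mathcal C)$. ∎

## V. Examples

The first example uses a weight that is allowed by Theorem 1 but is not $C^1$. The second shows that the assumption on $\kappa_v$ cannot be replaced by a Lipschitz condition.

**Example 1 (A Weight Active Only Near the Boundary).** Take the data of [1, Example 4]:
$$\dot x_1=x_2^3+u,\qquad \dot x_2=u,\qquad V=\tfrac12x_1^2+\tfrac14x_2^4,\qquad h=1-x_1^4.$$
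As observed there, every nonnegative weight is admissible. Indeed, for $k\ge0$ and $q:=x_1(1+4kx_1^2)$, the two expressions in (2) are $q+x_2^3$ and $qx_2^3$. When the first vanishes, the second equals $-q^2$, which is negative unless $x=0$.

Fix $\delta\in(0,1)$, and choose $\mathcal O=\mathbb R\times(0,\infty)$, $s_b=\delta$, $\psi(z)=z$, and
$$\kappa(v,s)=v\max\{1/s-1/\delta,\,0\}.$$
The characteristic equation is linear, so (H) holds, and integration gives
$$W=\begin{cases}V\,\dfrac{\delta}{h}\,e^{h/\delta-1},&0<h<\delta,\\[2mm] V,&h\ge\delta.\end{cases}$$
Here $W(0)=0$ and $W\ge V$. Also $W\to\infty$ as $h\to0^+$, since then $V\ge x_1^2/2\to1/2$. Thus $W$ is proper, and it is a CLBF by Corollary 1. ▲

**Example 2 (A Lipschitz Weight).** Let $\kappa(v,s)=|v-1|$ on $\mathbb R\times(0,\infty)$. Then (H) holds and
$$\Phi(v,s)=1+(v-1)\,e^{(s_b-s)\operatorname{sgn}(v-1)}.$$
With $\psi(z)=z$, the function $F=\Phi$ is not differentiable at $(1,s)$ for any $s\ne s_b$. ▲

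## VI. Conclusion

We derived the characteristic construction of Wang and Krstić from the single identity (4). When $\kappa$ and $\kappa_v$ are continuous and the characteristics reach the reference line, this identity shows that the endpoint map is $C^1$, with gradient a positive multiple of $(1,-\kappa)$. The rest of the theorem is the chain rule. Within this construction, $W$ is a CLBF exactly when the weight is admissible, $W$ is proper, and $W(0)=0$.
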